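# How Many Sweeps Make a Random Model? Burn-in, Thinning, and Cutoff in the Rashomon Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a sampler run before its output can stand in for an arbitrary choice among equally accurate models? How much longer before it yields a second, independent one? Dai, Ravishankar, Yuan, Neill and Black explore their largest possible Rashomon set with a Gibbs sampler, and set both waiting times to constants. We determine both to leading order. For $N$ independent records, each is an explicit multiple of $\log N$ sweeps, at which the total variation distance drops abruptly from 1 to 0. The time between samples is governed by the memory of a single record. The worst-case burn-in is governed by a variational problem describing how records compete for the unused error tolerance, and for small tolerances it is more than 1.8 times as long. We also prove that $O(\log N)$ sweeps suffice without any distributional assumption.

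## 1 Introduction

The legal argument for less discriminatory algorithms rests on the abundance of models with nearly equal accuracy [2]. To measure what a deliberate search among them achieves, Dai et al. [6] compare the fairest such model with a uniformly random one. They draw random models with a Gibbs sampler that repeatedly sweeps through the records in random order. They discard 500 sweeps (*burn-in*) and keep every tenth sweep afterwards (*thinning*). Treating these numbers as constants gives their cost of $O(N)$ per sample.

We ask **what these two numbers have to be**. Under the uniform law, the flips of different records are almost independent. Their updates interact strongly, however. A typical model has room for only $O(1)$ further flips, so the acceptance of a flip depends on the records visited just before it.

We make three contributions:

- First, every sweep removes a constant fraction of the relative entropy, for arbitrary weights with a nondegenerate tolerance (Theorem 4.1).
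- Second, two samples become independent after $\log N/(2\log(1/\lambda_*))$ sweeps, and no earlier. Here $\lambda_*=(1-e^{-C})/2$, and $C$ is the constant in the flip probabilities of [6] (Theorem 5.1).
- Third, the worst-case burn-in is $\log N/(2\log(1/\rho))$ sweeps, with $\rho$ given by a variational formula (Theorem 6.1).

These have two practical consequences:

A. The sampler is sound, at a cost of order $N\log N$ per independent sample.

B. The speed at which a stationary run forgets its past can understate the burn-in it needs.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4–6 present the results, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work and Background

**Related Work.** The Rashomon set of [6] is the solution set of a 0-1 knapsack problem. After Dyer et al. [7], Morris and Sinclair [16] proved that the single-site walk on any such set mixes in $O(N^{9/2+\delta})$ steps. Faster counting algorithms use other methods [5, 8] and do not analyze this walk. General comparisons between single-site and sweep dynamics lose polynomial factors [9]. For the knapsacks that arise as Rashomon sets, we obtain the order $N\log N$ and the leading constant. We know of no earlier cutoff theorem for a knapsack walk with continuously distributed weights.

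**Methodological Background.** Cutoff for mean-field Glauber dynamics was proved by Levin, Luczak and Peres [13], using a reduction to finitely many counts that distinct weights do not permit. Lubetzky and Sly combine a log-Sobolev inequality with a comparison to a product chain [14], and study how mixing depends on the start [15]. We follow that general plan. Our log-Sobolev inequality is a weighted analogue of the one of Lee and Yau for slices of the cube [12]. Our product comparison is a form of Yau's relative entropy method [19], and the formula for $\rho$ is of the kind Varadhan obtained for non-gradient systems [18].

## 3 Preliminaries and Notation

**The Rashomon Set.** Record $i$ has Bayes probability $p_i$ and weight $w_i=|2p_i-1|$, assumed nonzero. A flip vector $\theta\in\{0,1\}^N$ marks where a model departs from the Bayes classifier. Its *slack* is $s(\theta)=N\epsilon-\sum_iw_i\theta_i$. The Rashomon set is $R=\{\theta:s(\theta)\ge0\}$, and $\pi$ is the uniform law on $R$.

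**The Sampler.** The update $\Pi_i$ tosses a fair coin. Tails sets $\theta_i=0$. Heads sets $\theta_i=1$ if the result is in $R$. A *sweep* updates each record once, in a fresh uniformly random order. Its kernel is $P$. This is Algorithm 3 of [6].

**Distances.** Write $D$ for relative entropy, with natural logarithms, and put
$$d_{\rm burn}(t)=\max_{x\in R}\|P^t(x,\cdot)-\pi\|_{TV},\qquad d_{\rm thin}(t)=\sum_x\pi(x)\,\|P^t(x,\cdot)-\pi\|_{TV}.$$
A distance $d$ has *cutoff at* $t_N$ if, for every fixed $\gamma\in(0,1)$, we have $d(\lfloor(1-\gamma)t_N\rfloor)\to1$ and $d(\lceil(1+\gamma)t_N\rceil)\to0$, in probability over the weights.

*Implications.* The quantity $d_{\rm thin}(t)$ is the distance between a pair of independent uniform models and a pair taken $t$ sweeps apart in a stationary run.

**Assumptions for the Large-Sample Results.** In Sections 5 and 6, the weights are i.i.d. with a positive Lipschitz density $f$ on $[0,1]$, and $0<\epsilon<\frac12\mathbb Ew$ is fixed. These are the assumptions of [6], with continuity strengthened to Lipschitz continuity. As there, define $C>0$ and the flip probability $q$ by
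$$q(w)=\frac1{1+e^{Cw}},\qquad\int_0^1wq(w)f(w)\,dw=\epsilon .$$

**Limitations.** The results are asymptotic, and we report no experiments. The upper bounds cover the all-zero start used in [6]. The lower bounds concern typical and worst-case starts.

## 4 Logarithmically Many Sweeps Suffice

### 4.1 Entropy contraction

Call a knapsack with $n$ weights in $(0,1]$, total weight $W$ and capacity $B$ *$\kappa$-balanced* if $\kappa n\le B\le W/2-\kappa n$. For a Rashomon set, this says that $\epsilon$ lies between zero and half the average weight, with margin $\kappa$.

**Theorem 4.1 (Contraction per sweep).** *For each $\kappa>0$ there are $c>0$ and $N_0$ such that, if $R$ is $\kappa$-balanced and $N\ge N_0$, every law $\mu$ on $R$ satisfies*
$$D(\mu P\,\|\,\pi)\le e^{-c}D(\mu\,\|\,\pi).$$
*In particular, $d_{\rm burn}(t)\le\sqrt N\,e^{-ct/2}$.*

### 4.2 Takeaways for policy and practice

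- **Discrete scores do not break the sampler.** The theorem allows repeated weights, as produced by the binned features in [6].

## 5 The Time Between Independent Samples

### 5.1 Cutoff for thinning

At equilibrium the slack is roughly exponential with rate $C$. A record of weight $w$ therefore turns off with probability $1/2$ per sweep, and turns on with probability about $e^{-Cw}/2$. This two-state chain has second eigenvalue
$$\lambda(w)=\tfrac12(1-e^{-Cw}).$$
Put $\lambda_*=\lambda(1)$. From a typical start, this one-record picture gives the right answer.

**Theorem 5.1 (Thinning).** *The distance $d_{\rm thin}$ has cutoff at $\dfrac{\log N}{2\log(1/\lambda_*)}$.*

### 5.2 Takeaways for policy and practice

- **No fixed spacing gives independent models at every sample size.** Averages do not require independence, but certificates for a completed search, such as that of Hays et al. [11], assume it.
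- **Ten sweeps is the right scale for the datasets of [6].** The leading term is below $\frac12\log_2N$, which is about 5.0, 7.8 and 8.7 for German, Adult and Health. This comparison ignores lower-order terms.

## 6 The Time to the First Sample

### 6.1 Cutoff for burn-in

An atypical start has a second kind of memory. If too many heavy records are flipped, their release creates large amounts of slack, which lets other heavy records in.

Let $g(s)=Ce^{-Cs}$ on $[0,\infty)$, and let $\mathcal H=L^2(q(1-q)f\,dw)$. Write $\mathrm{id}$ for the identity function. Define
$$\mathcal J(u,\phi)=\frac12\int_0^1\!\!\int_0^\infty\big(u(w)-\phi(s+w)+\phi(s)\big)^2g(s)\,q(w)f(w)\,ds\,dw,$$
$$1-\rho=\inf\big\{\mathcal J(u,\phi):\ \|u\|_{\mathcal H}=1,\ \ u\perp\mathrm{id}\text{ in }\mathcal H,\ \ \phi\in L^2(g)\big\}.$$

**Theorem 6.1 (Burn-in).** *The distance $d_{\rm burn}$ has cutoff at $\dfrac{\log N}{2\log(1/\rho)}$.*

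**Proposition 6.2 (The two times differ).** *Always $\lambda_*\le\rho<1$. For every admissible $f$, $\liminf_{\epsilon\to0}\rho\ge0.686$, whereas $\lambda_*<1/2$.*

### 6.2 Takeaways for policy and practice

- **Burn-in needs its own budget.** For small $\epsilon$, it exceeds 1.8 times the thinning time.
- **Monitor who is flipped.** The amount of tolerance used settles in one sweep (Lemma C.1). Its division between confident and borderline records settles much later.

## 7 Conclusion

The Rashomon set sampler has two sharp thresholds, both logarithmic in $N$. One reflects the memory of individual records, and the other also reflects their competition for the error tolerance. We leave open the width of the two transitions and the exact threshold from the all-zero start.

## Appendix A: Entropy Contraction for Arbitrary Weights

In this appendix, $K$, $c$ and the constants in $\asymp$ depend only on $\kappa$. We identify vectors with sets. For a knapsack with solution set $R$ and slack $s(\theta)=B-w\cdot\theta$, put
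$$\mathcal E(F)=\frac1{|R|}\sum_{\text{edges in }R}\big(F(\theta+e_j)-F(\theta)\big)^2,\qquad H(\beta)=\beta B+\sum_j\log(1+e^{-\beta w_j}).$$
Write $\operatorname{Ent}(V)=\mathbb EV\log V-\mathbb EV\log\mathbb EV$. Let $\|\cdot\|_*$ be the Orlicz norm for the Young function $t^2\log(1+t^2)$. On any probability space, up to absolute constants [3],
$$\|V-\mathbb EV\|_*^2\asymp\sup_{a\in\mathbb R}\operatorname{Ent}\big((V+a)^2\big).\tag{1}$$

**Lemma A.1 (Log-Sobolev inequality).** *Every $\kappa$-balanced knapsack with sufficiently many items satisfies $\operatorname{Ent}_\pi(F^2)\le K\mathcal E(F)$ for all $F$. Also $1/|R|\le Kn\max_Ie^{-H}$, where $I=[-1,2/\kappa+1]$.*

*Proof.* **Step 1: a feasible set built from independent variables.** Take independent $T_j$ with $\Pr(T_j>\beta)=q_j(\beta):=1/(1+e^{\beta w_j})$ for $\beta\in\mathbb R$. Insert all items in decreasing order of $T_j$, and let $Y$ be the last feasible set in the resulting chain.

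The set $\{j:T_j>\beta\}$ equals $\theta$ with probability $e^{\beta s(\theta)-H(\beta)}$, and $T_j$ has density $w_jq_j(1-q_j)$. So the chain uses the edge $(\theta,\theta+e_j)$ with probability
$$p(\theta,j)=w_j\int q_j(\beta)\,e^{\beta s(\theta)-H(\beta)}\,d\beta .$$
We have $H'\le-\kappa n$ for $\beta\le0$. Since $w_jq_j\le1/\beta$, we have $H'\ge\kappa n/2$ for $\beta\ge2/\kappa$. Hence, for large $n$,
$$p(\theta,j)\asymp w_jJ\quad\text{when }|s(\theta)|\le2,\qquad J:=\int_Ie^{-H}.\tag{2}$$
Thus $\Pr(Y=\theta)\asymp J\omega(\theta)$ on $R$, where $\omega(\theta)=\sum_{j\notin\theta,\ w_j>s(\theta)}w_j$.

**Step 2: a short path from a uniform set.** Start at $X_0\sim\pi$. Repeatedly choose an absent item with probability proportional to its weight. Add it if it fits, and otherwise stop. Call the final set $X_\infty$.

The absent weight is at least $B+2\kappa n$, and the present weight is at most $B\le n/2$. By induction, the probability of being at $\theta$ after $k$ additions is at most $r^k/|R|$, where $r=1/(1+4\kappa)$. It equals $1/|R|$ for $k=0$. Consequently $\Pr(X_\infty=\theta)\asymp\omega(\theta)/(n|R|)$.

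So the laws of $X_\infty$ and $Y$ are comparable, and $J\asymp1/(n|R|)$. This proves the second assertion.

A given edge is used at step $k$ with probability at most $Kr^k/(n|R|)$. Cauchy–Schwarz with weights $r^{k/2}$ gives
$$\mathbb E\big(F(X_0)-F(X_\infty)\big)^2\le K\mathcal E(F)/n.\tag{3}$$

**Step 3: changing one variable.** Fix all $T_j$ with $j\ne i$, and let $\zeta_0\subset\dots\subset\zeta_{n-1}$ be the chain without item $i$. Let $\zeta_a$ be its last member with $\zeta_a+e_i\in R$, and $\zeta_b$ its last member in $R$. For large $n$ these exist, with $a\le b<n-1$ and $s(\zeta_a)<2$.

As $T_i$ varies, $Y$ stays on the path $\zeta_a+e_i,\zeta_a,\dots,\zeta_b$. Let $j_l$ be the item added after $\zeta_l$. Since $\sum_{a\le l<b}w_{j_l}<2$, the oscillation $O_i$ of $F(Y)$ in $T_i$ satisfies
$$O_i^2\le2\big(F(\zeta_a+e_i)-F(\zeta_a)\big)^2+4\sum_{a\le l<b}\frac{(F(\zeta_{l+1})-F(\zeta_l))^2}{w_{j_l}}.$$
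By (2), the reduced chain uses an edge $(\theta,\theta+e_j)$ with $0\le s(\theta)<2$ with probability
$$p(\theta,j)+p(\theta+e_i,j)\le Kw_j/(n|R|).$$
Summing over $j$ gives $\Pr(\zeta_a=\theta)\le K/|R|$. Therefore $\sum_i\mathbb EO_i^2\le K\mathcal E(F)$.

**Step 4: conclusion.** By (1), $\operatorname{Ent}(V^2)\le K\operatorname{osc}(V)^2$ for any $V$. Tensorization of entropy [4] over the $T_i$, followed by (1), gives $\|F(Y)-a_0\|_*^2\le K\mathcal E(F)$, where $a_0=\mathbb EF(Y)$.

By comparability, the same bound holds for $F(X_\infty)$. By Jensen's inequality, it holds for $\bar F(\theta)=\mathbb E[F(X_\infty)\mid X_0=\theta]$ under $\pi$. Since $|R|\le2^n$, we have $\|V\|_*^2\le Kn\|V\|_2^2$ on $(R,\pi)$. So (3) gives $\|F-\bar F\|_*^2\le K\mathcal E(F)$. The triangle inequality and (1) finish the proof. ∎

**Proof of Theorem 4.1.** Lemma A.1 implies, for every law $\mu$,
$$D(\mu\|\pi)\le K\sum_iD(\mu\|\mu\Pi_i),\qquad\sum_i(\mathbb E_\mu\theta_i-\mathbb E_\pi\theta_i)^2\le KD(\mu\|\pi),\qquad c\le\mathbb E_\pi\theta_i\le\tfrac12.\tag{4}$$
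The first bound uses $\operatorname{Ent}(h)\ge\operatorname{Var}(\sqrt h)$ on each edge. For the second, $\mathcal E(e^{u\cdot\theta/2})\le\|u\|_2^2\,\mathbb E_\pi e^{u\cdot\theta}$. Herbst's argument [4] then gives $\log\mathbb E_\pi e^{u\cdot(\theta-\mathbb E_\pi\theta)}\le K\|u\|_2^2$, and entropy duality applies. For the third, take $F=\theta_i$ and use that $R$ is downward closed.

Fixing at most $n=\lfloor\kappa N/2\rfloor$ coordinates leaves a $\kappa/2$-balanced knapsack, so (4) also holds under such conditioning.

Given the order of the sweep, let $U_j$ be the first $j$ records and $\mu_j$ the law after their updates. Averaging over the order, write
$$d_j=\mathbb ED(\mu_j\|\pi)=a_j+b_j,\qquad\Delta_j=d_j-d_{j+1}.$$
Here $a_j$ is the relative entropy of the marginal on $U_j$, and $b_j$ is the conditional relative entropy of the rest. We have
$$\Delta_j=\mathbb E\frac1{N-j}\sum_{i\notin U_j}D(\mu_j\|\mu_j\Pi_i).$$
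So (4), conditioned on $\theta_{U_j}$, gives $b_j\le KN\Delta_j$ for $j<n$.

The increment $a_{j+1}-a_j$ is the average relative entropy of the newly updated coordinate, given $\theta_{U_j}$. By the last part of (4), it is at most $K$ times the mean squared deviation of that coordinate's conditional mean from its value under $\pi$. The deviation present before the update contributes at most $Kb_j/N$, by the middle part of (4). The change made by the update contributes at most $K\Delta_j$, by Pinsker's inequality. Hence $a_{j+1}-a_j\le K\Delta_j$.

Put $\Delta=\sum_{j<n}\Delta_j$, and choose $j<n$ with $\Delta_j\le\Delta/n$. Then $d_0\le\Delta+a_j+b_j\le K\Delta$. By convexity,
$$D(\mu P\|\pi)\le d_N\le d_0-\Delta\le(1-1/K)\,d_0 .$$
The bound on $d_{\rm burn}$ follows from $d_0\le N\log2$ and Pinsker's inequality. ∎

## Appendix B: The Slack as a Random Walk

From now on the large-sample assumptions hold. Constants may depend on $f$, $\epsilon$ and any fixed exponents.

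A record has *type* $z=(w,x)$, where $x$ is its current bit. Let $k(y\mid z,s)$ be the probability that an update at slack $s$ gives it the bit $y$. Thus $k(1\mid z,s)$ is $1/2$ if $x=1$, and $\frac12\mathbf 1_{s\ge w}$ if $x=0$.

The slack moves to $s-w(y-x)$. Call this Markov kernel $S_z$, and put $S_{m'}=\int S_z\,m'(dz)$ for a law $m'$ of types. Let $m$ be the law with $w\sim f$ and $x\sim\mathrm{Bernoulli}(q(w))$. Since $q/(1-q)=e^{-Cw}$, the kernel $S=S_m$ is reversible with respect to $g$.

**Lemma B.1 (The slack forgets its start).** *Let $m'=m'_N$ be laws of types with weights in $[0,2]$ and $\int w(2x-1)\,dm'\le-c$. Suppose that, for each sufficiently large fixed $l$, the $l$-fold convolution of $m'(dw,x=1)$ has a density converging uniformly to $(qf)^{*l}$. Then there are $c_1\in(0,C)$ and $c_2>0$ such that, for large $N$,*
$$\|S_{m'}^n(s,\cdot)-S_{m'}^n(s',\cdot)\|_{TV}\le K(e^{c_1s}+e^{c_1s'})\,e^{-c_2n}.$$

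*Proof.* We use Harris' theorem [10]. Suppose a kernel maps $V\ge1$ to at most $aV+b$, with $a<1$, and its $l$th power dominates a fixed nonzero measure from every point of $\{V\le v\}$, where $v>2b/(1-a)$. Then the distance after $n$ steps is at most $K(V(s)+V(s'))e^{-c_2n}$. The constants depend only on $a,b,v,l$ and the mass of that measure.

For $s\ge2$, the increments are bounded and have mean at most $-c/2$. So $V=e^{c_1s}$ satisfies the first condition for small $c_1$. Write the sublevel set as $[0,s_1]$, and fix a large $l>s_1+2$. Upward moves are never blocked, and $(qf)^{*l}$ is continuous and positive on $(0,l)$. Hence $l$ consecutive upward moves give a density bounded below on $[s_1+1,s_1+2]$. ∎

Put
$$\chi_w(s)=\mathbf 1_{s\ge w}-e^{-Cw},\qquad\Psi_w=\sum_{n\ge0}S^n\chi_w .$$
Lemma B.1 with $m'=m$ gives $|\Psi_w(s)|\le K(1+s)$. Also $(I-S)\Psi_w=\chi_w$ and $\int g\Psi_w=0$.

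Let $v(s)$ be the probability that $S$ moves from $s$. It is Lipschitz and bounded below. The equation for $\Psi_w$ expresses $v\Psi_w-\chi_w$ as a sum of two convolutions of $\Psi_w\mathbf 1_{[0,\infty)}$ with compactly supported functions of bounded variation. Hence
$$\Psi_w-\mathbf 1_{[w,\infty)}/v\quad\text{has Lipschitz constant at most }K(1+L)\text{ on }[0,L].\tag{5}$$

Define $\Gamma(w,w')=\int g\chi_w\Psi_{w'}=\int_w^\infty g\Psi_{w'}$. It is bounded, and Lipschitz in $w$. Define
$$Mu(w')=\lambda(w')u(w')+\frac1{4q(w')}\int_0^1\Gamma(w,w')(1-q(w))u(w)f(w)\,dw .$$

**Lemma B.2 (The linearized sweep).** *The operator $M$ is self-adjoint on $\mathcal H$ and fixes $\mathrm{id}$. Its norm on $\mathrm{id}^\perp$ is $\rho\in[\lambda_*,1)$. For bounded $u\perp\mathrm{id}$,*
$$\|M^tu\|_\infty\le K(t+1)\rho^t\|u\|_\infty.\tag{6}$$
*If $\rho>\lambda_*$, then $\rho$ is an eigenvalue with a bounded eigenfunction.*

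*Proof.* The Dirichlet form of $S$ is
$$\mathcal D(\phi)=\tfrac12\iint(\phi(s+w)-\phi(s))^2\,g(s)q(w)f(w)\,ds\,dw .$$
We have $\Gamma(w,w')=\mathcal D(\Psi_w,\Psi_{w'})$. So $M$ is multiplication by $\lambda$ plus a compact positive semidefinite operator.

Put $\Psi^u=\frac12\int(1-q)uf\,\Psi_w\,dw$. Expand the square in $\mathcal J$, using
$$\int g(s)\big(\phi(s+w)-\phi(s)\big)ds=e^{Cw}\!\int g\chi_w\phi,\qquad(1-\lambda)(1-q)=\tfrac12 .$$
The result is
$$\mathcal J(u,\phi)=\langle u,(I-M)u\rangle_{\mathcal H}+\mathcal D(\phi-\Psi^u).$$
Thus $0\le M\le I$. Since $\mathcal J(\mathrm{id},\mathrm{id})=0$, the operator fixes $\mathrm{id}$, and its norm on $\mathrm{id}^\perp$ is $\rho$.

By Weyl's theorem, the essential spectrum of $M$ is $[0,\lambda_*]$. So $\rho\ge\lambda_*$, and $\rho$ is an eigenvalue if the inequality is strict. If $Mu=u$, then $\Psi^u(s+w)-\Psi^u(s)=u(w)$ almost everywhere. The distributional derivative of $\Psi^u$ is then constant, so $u$ is a multiple of $\mathrm{id}$. Hence $\rho<1$.

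The integral part of $M$ maps $\mathcal H$ boundedly into $L^\infty$. This makes the eigenfunction bounded. It also gives $\|M^{t+1}u\|_\infty\le\lambda_*\|M^tu\|_\infty+K\rho^t\|u\|_\infty$, which implies (6). ∎

**Proof of Proposition 6.2.** Only the limit remains. As $\epsilon\to0$, we have $C\to\infty$. Rescale $w$ and $s$ by $C$. Take $u=w^2/2-a_0w$, with $a_0$ chosen to make $u\perp\mathrm{id}$, and take $\phi=as^2/2+a's$. Put
$$I_n=\int_0^\infty\frac{w^n\,dw}{1+e^w}=n!\,(1-2^{-n})\,\zeta(n+1).$$
After optimizing $a'$, dominated convergence gives
$$\frac{\mathcal J(u,\phi)}{\|u\|_{\mathcal H}^2}\to\frac{(1-a)^2A+a^2I_2}{2A'},\qquad A=\frac{I_4-I_3^2/I_2}4,\qquad A'=I_3-\frac{9I_2^2}{8I_1}.$$
Here $I_2=1.8030\ldots$, $A=1.3560\ldots$ and $A'=1.2352\ldots$. The minimum over $a$ is $AI_2/(2A'(A+I_2))<0.314$. ∎

## Appendix C: Comparison with Independent Updates

Probabilities and expectations now include the weights. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. Write $U\prec V$ if, for each $\gamma>0$, $|U|\le N^\gamma V$ w.o.p. Our estimates are uniform in their parameters, so they survive union bounds over polynomially many values. They also survive conditional expectations of polynomially bounded quantities.

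Write $q_i=q(w_i)$, and let $\nu$ be the product law with means $q_i$. Then $\nu(\theta)=e^{Cs(\theta)-H(C)}$. W.o.p. the following hold:

- $R$ is $\kappa$-balanced for a fixed $\kappa>0$;
- each interval of length $1/N$ contains at most $\log^2N$ weights;
- $|H'(C)|\le\sqrt N\log N$.

Since $H''\ge cN$ on compact intervals, Lemma A.1 gives the first bound below. The second follows from $|R|e^{-H(C)}\le\nu(R)\le1$.
$$\pi\le e^{K\log^2N}\nu\ \text{ w.o.p.},\qquad D(\mu\|\pi)\le D(\mu\|\nu)+C\,\mathbb E_\mu s\ \text{ for }\mu\text{ on }R.\tag{7}$$
Entropy duality also gives, for laws $\mu,A,A'$,
$$D(\mu\|A')\le2D(\mu\|A)+\log\sum_\theta A(\theta)^2/A'(\theta).\tag{8}$$
If $A$ and $A'$ are product laws with means $a_i,a_i'\in[c,1-c]$, the last term is at most $K\sum_i(a_i-a_i')^2$.

**Lemma C.1 (Small slack).** *In a sweep from any $x\in R$, w.o.p. the slack never exceeds $s(x)+2+\log^2N$, and it ends at most $2+\log^2N$.*

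*Proof.* Call the change in slack that an update would make without the constraint its *free increment*. This is the actual increment whenever the slack is at least 1. Its mean is at most $-\kappa-s(x)/N$.

Apply Hoeffding's inequality to the order and to the coins. W.o.p., every run of at least $\log^2N$ free increments has negative sum, and the sum over the whole sweep is below $-s(x)$. So the slack falls below 1 at some point. Both bounds follow by summing from the most recent such point, or from the start if there has been none. ∎

Fix $\delta\in(0,1/4)$ and $N^{-1/2+\delta}\le\eta\le N^{-\delta}$. A law $\mu$ on $R$, which may depend on the weights, is *$\eta$-warm* if $\mu\le e^{N\eta^2}\pi$ and $s(x)\le\log^3N$ w.o.p. for $x\sim\mu$. Sweeps preserve this property. Put
$$\hat m=\frac1N\sum_i\delta_{(w_i,x_i)},\qquad\alpha=\hat m-m,\qquad X(x,u)=\frac1N\sum_iu(w_i)(x_i-q_i).$$

**Lemma C.2 (Linear and quadratic statistics).** *If $x$ has an $\eta$-warm law, then for deterministic bounded functions $h$ and $h'$,*
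$$\int h\,d\alpha\prec\eta\|h\|_\infty,\qquad\iint h'\,d\alpha\,d\alpha\prec\eta^2\|h'\|_\infty .$$

*Proof.* Take the norms to be 1. Under $\nu$, the types are i.i.d. with law $m$. Hoeffding's inequality bounds the first tail at $t$ by $2e^{-Nt^2/2}$. Up to an $O(1/N)$ diagonal term, the second quantity is a bounded degenerate U-statistic of order two, whose tail is at most $Ke^{-cNt}$ [1]. By (7), passing from $\nu$ to $\mu$ multiplies probabilities by at most $e^{2N\eta^2}$, outside a negligible set of weights. ∎

For a small function $b$, let $Q_b$ update all coordinates independently. It sets $y_i=1$ with probability $1/2$ if $x_i=1$, and with probability $(e^{-Cw_i}+b(w_i))/2$ if $x_i=0$. Thus
$$\mathbb E[y_i\mid x]-q_i=\lambda(w_i)(x_i-q_i)+\tfrac12(1-x_i)b(w_i).\tag{9}$$
Write $Q=Q_0$. Put $\Gamma_w(w')=\Gamma(w,w')/(2q(w'))$ and $b_x(w)=X(x,\Gamma_w)$.

**Lemma C.3 (One sweep).** *Let $x$ have an $\eta$-warm law, and let $y\sim P(x,\cdot)$. For deterministic bounded $u$,*
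$$X(y,u)-X(x,Mu)\prec(N^{-1/2}+\eta^2)\|u\|_\infty,\tag{10}$$
$$D\big(P(x,\cdot)\,\|\,Q_{b_x}(x,\cdot)\big)\prec N^\delta+N\eta^4.\tag{11}$$

*Proof.* Put $\tau=\lceil\log^4N\rceil$, $L=\log^5N$ and $z_i=(w_i,x_i)$. Let $\sigma$ be the order of the sweep and $s_n$ the slack after $n$ updates. Let $\mathcal F_n$ be the history to that point, including the weights and $x$.

**Step 1: an almost stationary slack density.** Define
$$\phi(s)=\frac1N\sum_i\frac{x_i-q_i}{2q_i}\,\Psi_{w_i}(\min(s,L)).$$
By (5), $\phi$ oscillates by $\prec1/N$ on intervals of length $1/N$. Lemma C.2 on a grid then gives $\|\phi\|_\infty\prec\eta$. Let $G$ be the probability density proportional to $g(1+\phi)$. Its normalizer is $1+O(N^{-\omega(1)})$.

Put $p_i(a)=\int k(a\mid z_i,s)G(s)\,ds$. Up to $N^{-\omega(1)}$, these are the marginals of $Q_{b_x}(x,\cdot)$. For $a\in\{0,1\}$ define
$$\ell_i(a,s)=\frac{G(s^-)\,k(a\mid z_i,s^-)}{G(s)\,p_i(a)},\qquad s^-=s+w_i(a-x_i),$$
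with value 0 if $s^-<0$. Then $0\le\ell_i\le K$, and
$$\int\ell_i(a,s)G(s)\,ds=1,\qquad\sum_ap_i(a)\ell_i(a,s)=\frac{GS_{z_i}(s)}{G(s)}.\tag{12}$$

Moving $s$ or $w_i$ by at most $1/N$, with $G$ fixed, changes $\ell_i$ and $GS_{z_i}/G$ by $\prec1/N$, unless $|s-w_i|\le2/N$. So an average of these functions over any $r$ distinct records changes by $\prec1/r$. We call this property *stability*. It extends estimates from a grid to all $s$.

Direct calculation gives $gS_z/g-1=\frac{x-q(w)}{2q(w)}\chi_w$ for $z=(w,x)$. So $gS_{\hat m}-g=g\,(I-S)\phi$ on $[0,L-2]$. By reversibility, on that interval,
$$\big(g(1+\phi)\big)S_{\hat m}-g(1+\phi)=(g\phi)(S_{\hat m}-S).$$
After division by $g(s)$, the right side is a quadratic form in $\alpha$ with a deterministic kernel bounded by $KL$. Lemma C.2 and stability give
$$\sup_{s\le L-2}\big|GS_{\hat m}(s)/G(s)-1\big|\prec\eta^2.\tag{13}$$

**Step 2: the slack follows this density.** Let $n\ge\tau$ and $r=N-n\ge N^\delta$. We claim that, given $\mathcal F_{n-\tau}$, one can couple $s_n$ with $s'\sim G$ so that
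$$\Pr\big(|s_n-s'|>1/N\mid\mathcal F_{n-\tau}\big)\prec r^{-1/2}+\eta^2.\tag{14}$$

The records unvisited at time $n-\tau$ form a uniform subset of size $r+\tau$. By Hoeffding's inequality, bounded averages over them differ from the full averages by $\prec r^{-1/2}$. Let $m'$ be their empirical type law, smoothed by adding a uniform variable on $[0,N^{-2}]$ to the weight. From (13), stability and the exponential tail of $G$,
$$\|GS_{m'}-G\|_1\prec r^{-1/2}+\eta^2 .$$
By telescoping, the same bound holds for $\|GS_{m'}^\tau-G\|_1$.

W.o.p., $m'$ satisfies the hypotheses of Lemma B.1. The drift condition follows from balance. For the other, apply Lemma C.2 on a polynomial grid of frequencies. The Fourier transform of $m'(dw,x=1)$ is within $N^{-\delta/3}$ of that of $qf$ for $|\xi|\le N^3$. Beyond this range it is at most $2N^2/|\xi|$, by the smoothing. The transform of $qf$ is $O(1/(1+|\xi|))$. So for fixed $l\ge10/\delta$, the $l$th powers of the two transforms differ by $o(1)$ in $L^1$. Fourier inversion gives the required convergence.

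By Lemma C.1, $s_{n-\tau}\le2\log^3N$ w.o.p. Lemma B.1 then puts $S_{m'}^\tau(s_{n-\tau},\cdot)$ within $N^{-\omega(1)}$ of $GS_{m'}^\tau$.

Finally, couple the next $\tau$ actual updates with the $S_{m'}$ chain. Sampling with replacement causes an error of at most $\tau^2/r$. While all decisions agree, the two slacks differ by at most $\tau N^{-2}$. A decision can then differ only if the weight drawn is within $1/N$ of the slack, which has probability $\prec1/r$. This proves (14).

**Step 3: averages along the sweep.** For bounded $\mathcal F_0$-measurable functions $\psi_i$ and every $n\le N$, we claim
$$\frac1n\sum_{j\le n}\psi_{\sigma_j}(y_{\sigma_j})-\frac1N\sum_{i,a}p_i(a)\psi_i(a)\prec n^{-1/2}+\eta^2.\tag{15}$$

Take $\tau<j\le N-N^\delta$ and condition on $\mathcal F_{j-\tau-1}$. Up to error $\tau/(N-j)$, the record $\sigma_j$ is uniform among those then unvisited and independent of $s_{j-1}$. By (14), the conditional mean of the $j$th term differs from the target by $\prec(N-j)^{-1/2}+\eta^2$. These errors sum to $\prec\sqrt n+n\eta^2$.

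The centered terms are martingale differences along each residue class modulo $\tau+1$, so their sum is $\prec\sqrt n$ by Azuma's inequality. The excluded indices number $\prec\sqrt n$. This proves (15).

Apply (15) with $n=N$ and $\psi_i(a)=u(w_i)(a-q_i)$, and use (9). In the term containing $b_x$, replace the average over $\hat m$ by the integral over $m$. The error is a quadratic form in $\alpha$, hence $\prec\eta^2\|u\|_\infty$. What remains is $X(x,Mu)$. This proves (10).

**Step 4: guessing the order backwards.** Given $x$ and $y$, generate an order from last to first. At each stage, choose a remaining record $i$ with probability proportional to $\ell_i(y_i,s)$, where $s$ is the current slack, and reset its bit to $x_i$. Abort if all these numbers vanish. This defines a subprobability law $\mathcal R(\sigma\mid y)$. Put
$$Z_n(s)=\frac1n\sum_{j\le n}\ell_{\sigma_j}(y_{\sigma_j},s).$$
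The actual probability of $(\sigma,y)$ is $\frac1{N!}\prod_nk(y_{\sigma_n}\mid z_{\sigma_n},s_{n-1})$. The factors of $G$ telescope, giving
$$\frac{\Pr(\sigma,y\mid\mathcal F_0)}{\mathcal R(\sigma\mid y)\prod_ip_i(y_i)}=\frac{G(s_N)}{G(s_0)}\prod_{n=1}^NZ_n(s_n).$$
By the log-sum inequality and $\log Z\le Z-1$,
$$D\Big(P(x,\cdot)\,\Big\|\,\bigotimes_ip_i\Big)\le Cs_0+1+\sum_n\mathbb E[Z_n(s_n)-1\mid\mathcal F_0].\tag{16}$$

Equations (12), (13) and (15), with stability, give
$$\sup_{s\le L-2}|Z_n(s)-1|\prec n^{-1/2}+\eta^2 .$$
Moreover, $\int Z_nG=1$ exactly, by (12).

For $2\tau\le n\le N-N^\delta$, replace $Z_n$ by the $\mathcal F_{n-\tau}$-measurable function $Z_{n-\tau}$, at cost $O(\tau/n)$. Now use the coupling (14). The variable $Z_{n-\tau}(s')$ has conditional mean 1. It differs from $Z_{n-\tau}(s_n)$ by $\prec1/n$ when the coupling succeeds. When the coupling fails, the difference is $\prec n^{-1/2}+\eta^2$, since both slacks are below $L-2$ w.o.p. Therefore
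$$\mathbb E[Z_n(s_n)-1\mid\mathcal F_0]\prec\frac1n+\big(n^{-1/2}+\eta^2\big)\big((N-n)^{-1/2}+\eta^2\big).$$
These bounds sum to $\prec1+N\eta^4$. The other terms of (16) total $\prec N^\delta$. This proves (11). ∎

**Lemma C.4 (Many sweeps).** *Run the sampler $x^0,x^1,\dots$ from an $\eta$-warm law $\mu$. For $1\le T=O(\log N)$ and deterministic bounded $u$,*
$$X(x^T,u)-X(x^0,M^Tu)\prec(N^{-1/2}+\eta^2)\|u\|_\infty.\tag{17}$$
*Moreover, both $\mathbb ED(P^T(x^0,\cdot)\|Q^T(x^0,\cdot))$ and $\mathbb ED(\mu P^T\|\pi)$ are at most*
$$N^{o(1)}\big(N\eta^2\rho^{2T}+N\eta^4+N^\delta\big).\tag{18}$$

*Proof.* By (6) and $M\,\mathrm{id}=\mathrm{id}$, the powers of $M$ are uniformly bounded on $L^\infty$. Telescoping (10) gives (17).

Put $\bar b_t(w)=X(x^0,M^t\Gamma_w)$. Small slack implies $X(x^0,\mathrm{id})\prec N^{-1/2}$. Since $\Gamma_w$ is Lipschitz in $w$, (6), (17) and Lemma C.2 give
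$$\|\bar b_t\|_\infty\prec\eta\rho^t+N^{-1/2},\qquad\|b_{x^t}-\bar b_t\|_\infty\prec N^{-1/2}+\eta^2.$$
On the negligible event that some $\|\bar b_t\|_\infty$ exceeds $e^{-C}/2$, replace all $\bar b_t$ by zero. Every one-step relative entropy below is then at most $KN$, so exceptional events contribute negligibly.

Given $x^0$, the law $A=(Q_{\bar b_0}\cdots Q_{\bar b_{T-1}})(x^0,\cdot)$ is a product law. The chain rule, (11) and (8) give
$$\mathbb ED(P^T(x^0,\cdot)\|A)\le N^{o(1)}(N^\delta+N\eta^4).$$
By (9), each mean of $A$ differs from the corresponding mean of $Q^T(x^0,\cdot)$ by at most
$$\sum_{t<T}\lambda_*^{T-1-t}\|\bar b_t\|_\infty\prec\eta\rho^T+N^{-1/2}.$$
Another use of (8) proves the first entropy bound. By convexity, it also bounds $\mathbb ED(\mu P^T\|\mu Q^T)$.

The kernel $Q^T$ is a product of noise operators with correlations at most $\lambda_*^T$, on bits whose means are bounded away from 0 and 1. Biased hypercontractivity [17, Chapter 10] states that it contracts $L^p(\nu)$ into $L^2(\nu)$ for $p=1+K\lambda_*^{2T}$. With $h=\mu/\nu$, w.o.p.
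$$\log\|Q^Th\|_2^2\le2(p-1)\log\|h\|_\infty\le K\lambda_*^{2T}N\eta^2.$$
Apply (8) with $A=\mu Q^T$ and $A'=\nu$. Then (7) and Lemma C.1 give the second entropy bound. ∎

## Appendix D: Proofs of the Cutoff Theorems

**Proof of Theorem 5.1.** By stationarity and Lemma C.1, $\pi$ is $N^{-1/2+\delta}$-warm for every small $\delta$. So for $x\sim\pi$ and $1\le T=O(\log N)$, Lemma C.4 gives
$$\mathbb ED\big(P^T(x,\cdot)\,\|\,Q^T(x,\cdot)\big)\le N^{o(1)}.\tag{19}$$
The means of $Q^T(x,\cdot)$ are $q_i+\lambda(w_i)^T(x_i-q_i)$. Put $t_N=\log N/(2\log(1/\lambda_*))$.

*Upper bound.* At $T=\lceil t_N\rceil$, these means are within $N^{-1/2}$ of $q_i$. Equations (7), (8) and (19), with Lemma C.1, give $\mathbb ED(P^T(x,\cdot)\|\pi)\le N^{o(1)}$. By Theorem 4.1, another $o(\log N)$ sweeps bring this to $o(1)$.

*Lower bound.* Let $T=\lfloor(1-\gamma)t_N\rfloor$. There is a fixed $w_0<1$ with $\lambda(w_0)^T\ge N^{-1/2+\gamma/3}$. Consider the overlap
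$$O(y)=\frac1N\sum_i(x_i-q_i)(y_i-q_i).$$
W.o.p. a constant fraction of the weights exceed $w_0$. The mean of $O$ under $Q^T(x,\cdot)$ is then at least $2\vartheta$, where $\vartheta=cN^{-1/2+\gamma/3}$.

By Hoeffding's inequality and (7), both $Q^T(x,\{O<\vartheta\})$ and $\pi(O\ge\vartheta)$ are at most $\exp(-c'N^{2\gamma/3})$. For any event $E$ and laws $\mu,A$,
$$\mu(E)\le\frac{D(\mu\|A)+\log2}{\log(1/A(E))}.$$
So (19) implies $P^T(x,\{O<\vartheta\})\to0$ in mean, and $d_{\rm thin}(T)\to1$. ∎

**Proof of Theorem 6.1.** For $a\in(0,1/2]$, say that a sequence of laws has *level $a$* if, for every small $\gamma>0$, it is within expected total variation $o(1)$ of $N^{-a+\gamma}$-warm laws.

Suppose $\mathbb ED(\mu\|\pi)\le N^{1-2a+o(1)}$ and the slack is at most $\log^3N$ with probability $1-o(1)$. Then $\mu$ has level $a$. Indeed, $\mathbb E_\mu(\log(\mu/\pi))_+\le D(\mu\|\pi)+1$. So by Markov's inequality we can condition on small slack and on $\log(\mu/\pi)\le N^{1-2a+\gamma}$, using $\pi$ instead for exceptional weights.

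For $h>0$, put $T_h=\lceil h\log N/\log(1/\rho)\rceil$. Apply (18) with $\eta=N^{-a+\gamma}$ and $\delta=\gamma$, and let $\gamma\to0$. This shows:
$$\text{level }a\text{ becomes level }a+h\text{ after }T_h\text{ sweeps, if }h\le\min(a,\tfrac12-a).\tag{20}$$

*Upper bound.* Choose any starting state, depending on the weights, and fix a small $a>0$. By Theorem 4.1 and Lemma C.1, the law has level $a$ after $\lceil(2a/c)\log N\rceil$ sweeps, where $c$ is the constant of Theorem 4.1.

Finitely many uses of (20) reach level $1/2$ within a further $\log N/(2\log(1/\rho))+O(1)$ sweeps. The law is then within $o(1)$ of one with relative entropy at most $N^{2a}$. By Theorem 4.1, another $\lceil(3a/c)\log N\rceil$ sweeps bring it within $o(1)$ of $\pi$. Let $a\to0$.

*Lower bound.* If $\rho=\lambda_*$, use $d_{\rm burn}\ge d_{\rm thin}$. Otherwise, Lemma B.2 gives a bounded $u\perp\mathrm{id}$ with $Mu=\rho u$ and $\|u\|_{\mathcal H}=1$.

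Fix $a\in(0,1/6)$, and draw independent bits with means
$$q_i+N^{-a}q_i(1-q_i)u(w_i).$$
Since $u\perp\mathrm{id}$, their slack is $\prec\sqrt N$ in absolute value. So w.o.p. we can overwrite the first $\lceil N^{2/3}\rceil$ bits to put the slack in $[0,1]$. If we cannot, use the zero vector. Call the resulting law $\mu$.

Overwriting adds $O(N^{2/3})$ to the relative entropy with respect to $\nu$. By (7), $\mathbb ED(\mu\|\pi)=O(N^{1-2a})$, so $\mu$ has level $a$. Also $X(x,u)=(1+o(1))N^{-a}$ in probability.

Now suppose the current law has level $a'$, and $X(x,u)\ge c'N^{-a'}$ with probability $1-o(1)$. Take $h<\min(a',\frac12-a')$. By (17), the statistic after $T_h$ sweeps is
$$\rho^{T_h}X(x,u)+o(N^{-a'-h})$$
with probability $1-o(1)$. Together with (20), this carries both properties from $a'$ to $a'+h$, with a smaller constant $c'$.

Finitely many such steps reach $a'=\frac12-a$, and they take at least $(\frac12-2a)\log N/\log(1/\rho)$ sweeps. At that time $X(x,u)\ge c'N^{-1/2+a}$ with probability $1-o(1)$. Under $\pi$, however, $X(x,u)\prec N^{-1/2}$ by (7).

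So the distance from stationarity is $1-o(1)$. By convexity, the same holds for some deterministic start. Since $d_{\rm burn}$ is nonincreasing, letting $a\to0$ completes the proof. ∎
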